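\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\Aa}{\bm{a}}
\newcommand{\Dd}{\bm{d}}
\newcommand{\Uu}{\bm{u}}
\newcommand{\dl}{\underline{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{Short Analysis of the One-Pass Algorithm for\\ Binary Integer and Online Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main guarantee for the one-pass algorithm of Li, Sun and Ye for binary integer and online linear programs (LPs). With $n$ variables and $m$ constraints, they obtained expected regret $O(m\sqrt n)$ for i.i.d.\ input, expected regret $O((m+\log n)\sqrt n)$ for randomly permuted input, and expected constraint violation $O(m\sqrt n)$ for both. Our proof compares the dual price with its own expectation. Beyond the usual step-size term, the regret is at most a sum of covariances between the price and the next column. These vanish for i.i.d.\ input. For permuted input, the covariances and the variance of the price bound each other. No auxiliary LP, optimal solution or tail inequality is used. The proof also removes the $\log n$ term and the general position assumption, and its regret bound is independent of the size of the rewards and of the lower bound on the right-hand side.
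\end{abstract}

\section{Introduction}

In this paper, we revisit the online algorithm of \citet{lsy} for the problem
\begin{align}
\tag{ILP}\label{eqn:ILP} \max\ \ & \bm{r}^\top\bm{x}\\
\text{s.t. }\ & \bm{A}\bm{x}\le\bm{b},\quad \bm{x}\in\{0,1\}^n, \nonumber
\end{align}
where $\bm{r}\in\R^n$, $\bm{A}=(\Aa_1,\dots,\Aa_n)\in\R^{m\times n}$ and $\bm{b}=n\Dd\in\R^m$. The entries of $\bm{r}$ and $\bm{A}$ may have either sign. The columns $(r_t,\Aa_t)$ are revealed one at a time, and $x_t$ must be fixed before the next column is seen. The algorithm keeps a price vector $\p_t$, accepts a column when its reward exceeds its cost at that price, and then takes one projected subgradient step.

The main result of \citet{lsy} bounds the regret and the constraint violation under the stochastic input model (their Theorem~1) and the random permutation model (their Theorem~2), and extends to multi-dimensional decisions (their Theorem~3). We prove all three statements for the same algorithm and step size, and we keep their numbering. The difficult part is the regret under random permutation, where the next column is not independent of the current price.

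Regarding the \textbf{proof}, the idea is to apply weak duality at the mean price $\E[\p_t]$. This vector is not random, so it does not matter how the columns depend on each other. Passing from $\E[\p_t]$ to $\p_t$ costs one covariance $c_t$. If $s_t^2$ is the variance of $\p_t$, $\gamma$ is the step size and $G$ bounds the subgradients, then
\[
|c_t|\le \frac{G s_t}{\sqrt{n-t+1}}
\qquad\text{and}\qquad
s_{t+1}^2\le s_t^2+2\gamma c_t+\gamma^2G^2 .
\]
The first inequality comes from Cauchy--Schwarz and the second from expanding a square. Together they give $\sum_t|c_t|=O(\gamma nG^2)$. The complete proofs are in the Appendix and rely on no cited result.

Regarding the \textbf{guarantee}, the argument yields regret $O(m\sqrt n)$ in both models, with explicit constants and arbitrary ties in the data. An example shows that this order is attained under random permutation.

\subsection{Related Literature}

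To handle random permutation, \citet{lsy} compare the full LP with a scaled LP on each number of columns. They round an optimal solution using complementary slackness and a general position assumption. They then apply a Bernstein inequality for sampling without replacement and a union bound to make the rounded solution feasible for a relaxed scaled LP. Finally, they remove the relaxation by bounding the optimal dual solution. \citet{gao} reuse this comparison and tune the step size, reaching regret $O(m\log n+\sqrt n\log n+\sqrt{mn})$ and violation $O(m+\sqrt{mn})$. \citet{zong} take the same route for semi-infinite LPs. Our proof uses none of the steps of that comparison.

A more direct approach, and the closest to ours, is due to \citet{gupta} and \citet{agrawal}. They compare each online decision with the corresponding decision of an offline optimal solution. The error is controlled by the norm of the dual vector, which their algorithms confine to a fixed bounded set, and by tail bounds for sampling without replacement. From them we take the device of replacing the next column by the average of all unseen columns. \citet{chen} treat prices that are not confined in advance. After establishing strong duality and boundedness of the prices, they obtain regret $O(\sqrt n)$ for step sizes of order $1/\sqrt t$, with the dependence on $m$ left inside the constant. A bound without $\log n$ was therefore known for closely related algorithms. Compared with this approach, our regret proof does without the offline optimal solution, the tail bounds and the bound on the norm of the price. Their place is taken by a second use of the one-step inequality that the i.i.d.\ analysis needs anyway.

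The other ingredients are standard. Telescoping $\|\p_t\|_2^2$ is the drift argument of queueing theory \citep{neely}; for online allocation with i.i.d.\ input, see \citet{lsy} and \citet{balseiro}. Our Lemma~\ref{lem:bound} is the price bound of \citet{lsy} with its two cases merged, and the resulting order of violation appears in \citet{gao}. The second moment of a sample drawn without replacement is classical and was used for shuffled gradient methods by \citet{mishchenko}. \citet{bassily} use monotonicity of subgradients to bound the distance between two runs of stochastic gradient descent, and we use it in the same way for the distance between one run and its mean. We are not aware of an earlier analysis of online LP through the mean price.

\section{Integer Linear Program and the Algorithm}

\subsection{LP Relaxation and Weak Duality}

Let $R_n^*$ be the optimal value of the relaxation
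\begin{equation}
\tag{P-LP}\label{eqn:PLP}
\max\{\bm{r}^\top\bm{y}:\ \bm{A}\bm{y}\le\bm{b},\ \bm{0}\le\bm{y}\le\bm{1}\}.
\end{equation}
If $\bm{y}$ is feasible and $\q\ge\bm{0}$, then $\bm{r}^\top\bm{y}\le\bm{b}^\top\q+\sum_j(r_j-\Aa_j^\top\q)y_j$. The $j$-th summand is largest at $y_j=x_j(\q):=I(r_j>\Aa_j^\top\q)$, where $I$ is the indicator function. Hence
\begin{equation}\label{weak}
R_n^*\le n\Dd^\top\q+\sum_{j=1}^n(r_j-\Aa_j^\top\q)\,x_j(\q)
\qquad\text{for all }\q\ge\bm{0}.
\end{equation}

\subsection{The Algorithm}

Algorithm~\ref{alg} is stated with a constant step size $\gamma>0$. The theorems of \citet{lsy} concern $\gamma=1/\sqrt n$. Positive parts of vectors are taken entrywise.

\begin{algorithm}[ht!]
\caption{Simple Online Algorithm \citep{lsy}}
\label{alg}
\begin{algorithmic}[1]
\State $\p_1=\bm{0}$
\For{$t=1,\dots,n$}
\State $x_t=I(r_t>\Aa_t^\top\p_t)$
\State $\p_{t+1}=\big(\p_t+\gamma(\Aa_tx_t-\Dd)\big)^+$
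\EndFor
\State Return $\bm{x}=(x_1,\dots,x_n)$
\end{algorithmic}
\end{algorithm}

Each line of the loop gives one inequality. The choice of $x_t$ gives
\begin{equation}\label{greedy}
(r_t-\Aa_t^\top\p_t)\,z\le(r_t-\Aa_t^\top\p_t)\,x_t
\qquad\text{for }z\in\{0,1\}.
\end{equation}
Next, let $G$ be an upper bound on $\|\Aa_tx_t-\Dd\|_2$. Taking the positive part does not increase the distance to a nonnegative vector, so expanding the square gives
\begin{equation}\label{step}
\|\p_{t+1}-\q\|_2^2\le\|\p_t-\q\|_2^2+2\gamma(\p_t-\q)^\top(\Aa_tx_t-\Dd)+\gamma^2G^2
\qquad\text{for all }\q\ge\bm{0}.
\end{equation}
We will use \eqref{step} at $\q=\bm{0}$ and at $\q=\E[\p_t]$.

\subsection{Performance Measures}

Write $R_n=\sum_{t=1}^n r_tx_t$ for the reward collected. The \emph{regret} is $\E[R_n^*-R_n]$. Since \eqref{eqn:PLP} relaxes \eqref{eqn:ILP}, it also bounds the expected gap to the integer optimum. The \emph{constraint violation} is $v(\bm{x})=\|(\bm{A}\bm{x}-\bm{b})^+\|_2$.

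\section{Stochastic Input Model}

In this section, we treat independent columns. The two auxiliary results do not use independence, and they will serve again in Section~\ref{sec:RP}.

\subsection{Assumptions}

\begin{assumption}[Stochastic Input]\label{stoch}
The input has the following properties.
\begin{itemize}
\item[(a)] The columns $(r_j,\Aa_j)$ are independent and identically distributed.
\item[(b)] $|r_j|\le\bar r$ and $\|\Aa_j\|_\infty\le\bar a$ for every $j$.
\item[(c)] $\bm{b}=n\Dd$ for a fixed vector $\Dd$ with $0<\dl\le d_i\le\bar d$ for every $i$.
\end{itemize}
\end{assumption}

From now on $G=\sqrt m\,(\bar a+\bar d)$, which bounds both $\|\Aa_tx_t-\Dd\|_2$ and $\|\Aa_t\|_2$.

\subsection{Algorithm Analyses}

We begin with the constraint violation, which involves no probability.

\begin{lemma}\label{lem:bound}
For every sequence of columns satisfying Assumption~\ref{stoch}(b) and (c),
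\[
\max_{1\le t\le n+1}\|\p_t\|_2\le\frac{2\bar r+\gamma G^2}{\dl}
\qquad\text{and}\qquad
v(\bm{x})\le\frac{2\bar r/\gamma+G^2}{\dl}.
\]
\end{lemma}
\begin{proof}
See Section~\ref{pf:bound}.
\end{proof}

For the regret, define
\[
\q_t=\E[\p_t],\qquad z_t=x_t(\q_t),\qquad c_t=\E\big[(\p_t-\q_t)^\top\Aa_tz_t\big].
\]
Thus $z_t$ is the decision that the mean price would make on column $t$, and $c_t$ is the covariance, summed over the coordinates, between the actual price and the resources used by that decision.

\begin{proposition}\label{prop:cov}
Suppose that Assumption~\ref{stoch}(b) and (c) hold and that the columns are identically distributed, with arbitrary dependence. Then
\[
\E[R_n^*-R_n]\le\frac{\gamma nG^2}{2}+\sum_{t=1}^n c_t .
\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:cov}.
\end{proof}

Independence makes every $c_t$ vanish, which gives the first theorem.

\begin{theorem}\label{thm:iid}
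Under Assumption~\ref{stoch}, the regret of Algorithm~\ref{alg} is at most $\gamma nG^2/2$. With $\gamma=1/\sqrt n$, for all $m,n\ge1$,
\[
\E[R_n^*-R_n]\le\tfrac12\, m(\bar a+\bar d)^2\sqrt n
\qquad\text{and}\qquad
v(\bm{x})\le\frac{2\bar r\sqrt n+m(\bar a+\bar d)^2}{\dl},
\]
where the second bound holds for every realization.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cov}.
\end{proof}

Both bounds are at most those in Theorem~1 of \citet{lsy}, which are $m(\bar a+\bar d)^2\sqrt n$ and $\big((2\bar r+m(\bar a+\bar d)^2)/\dl+m(\bar a+\bar d)\big)\sqrt n$.

\section{Random Permutation Model}\label{sec:RP}

In this section, the data are fixed and only their order is random. In particular, $R_n^*$ is a constant.

\subsection{Assumption}

\begin{assumption}[Random Permutation]\label{permut}
The columns $(r_1,\Aa_1),\dots,(r_n,\Aa_n)$ are a uniformly random ordering of a fixed list of $n$ columns, and Assumption~\ref{stoch}(b) and (c) hold.
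\end{assumption}

\citet{lsy} also require general position: no price $\p$ may satisfy $r_j=\Aa_j^\top\p$ for more than $m$ columns. We do not need this, and the list may contain repeated columns.

\subsection{Algorithm Analyses}

The columns are still identically distributed, so Proposition~\ref{prop:cov} applies and it remains to bound $\sum_tc_t$. Let $s_t=(\E\|\p_t-\q_t\|_2^2)^{1/2}$ be the standard deviation of the price.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{permut}, for $t=1,\dots,n$,
\[
\text{(i)}\quad |c_t|\le\frac{Gs_t}{\sqrt{n-t+1}},
\qquad\qquad
\text{(ii)}\quad s_{t+1}^2\le s_t^2+2\gamma c_t+\gamma^2G^2 .
\]
\end{lemma}
\begin{proof}
See Section~\ref{pf:var}.
\end{proof}

Part (i) holds because $\p_t$ has the same covariance with each of the $n-t+1$ unseen columns, and their average fluctuates little. Part (ii) holds because a higher cost can only discourage acceptance, so the feedback in the algorithm pulls the price toward its mean. Substituting (ii) into (i) leaves a quadratic inequality for $\sum_t|c_t|$.

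\begin{theorem}\label{thm:perm}
Under Assumption~\ref{permut}, the regret of Algorithm~\ref{alg} is at most $9\gamma nG^2$. With $\gamma=1/\sqrt n$, for all $m,n\ge1$,
\[
R_n^*-\E[R_n]\le 9\,m(\bar a+\bar d)^2\sqrt n
\qquad\text{and}\qquad
v(\bm{x})\le\frac{2\bar r\sqrt n+m(\bar a+\bar d)^2}{\dl},
\]
where the second bound holds for every order.
\end{theorem}
\begin{proof}
See Section~\ref{pf:perm}.
\end{proof}

This implies the bounds $O((m+\log n)\sqrt n)$ and $O(m\sqrt n)$ in Theorem~2 of \citet{lsy}. Note that neither $\bar r$ nor $\dl$ enters the regret bound.

\section{Multi-dimensional Integer Linear Program}

In this section, each arrival is a block $(\bm{r}_t,\bm{A}_t)\in\R^k\times\R^{m\times k}$, and the decision $\bm{x}_t$ lies in $X=\{\bm{0},\bm{e}_1,\dots,\bm{e}_k\}$, where the $\bm{e}_l$ are the unit vectors. The problem is to maximize $\sum_t\bm{r}_t^\top\bm{x}_t$ subject to $\sum_t\bm{A}_t\bm{x}_t\le\bm{b}$, and $R_n^*$ is its value when $X$ is replaced by its convex hull. Algorithm~2 of \citet{lsy} starts from $\p_1=\bm{0}$ and sets
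\begin{equation}\label{multi}
\bm{x}_t\in\operatorname*{arg\,max}_{\bm{z}\in X}\,(\bm{r}_t-\bm{A}_t^\top\p_t)^\top\bm{z},
\qquad
\p_{t+1}=\big(\p_t+\gamma(\bm{A}_t\bm{x}_t-\Dd)\big)^+ .
\end{equation}
It takes $\bm{x}_t=\bm{0}$ when the maximum is zero and breaks other ties at random.

\begin{theorem}\label{thm:multi}
Suppose that the entries of every $\bm{r}_t$ and $\bm{A}_t$ are at most $\bar r$ and $\bar a$ in absolute value, respectively, and that Assumption~\ref{stoch}(c) holds. For every $k$, the algorithm \eqref{multi} satisfies the bounds of Theorem~\ref{thm:iid} for i.i.d.\ blocks and those of Theorem~\ref{thm:perm} for randomly permuted blocks.
\end{theorem}
\begin{proof}
See Section~\ref{pf:multi}.
\end{proof}

\section{Algorithm Discussion}

\subsection{Tightness}

\citet{lsy} ask whether their regret bound for Algorithm~\ref{alg} is tight. The next example shows that the bound $9\gamma nG^2$ is tight up to an absolute constant.

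\begin{example}
Let $n$ be even, $\Dd=\frac12\bm{1}$ and $\Aa_j=\bm{1}\in\R^m$ for all $j$. Half of the rewards equal $\gamma m/2$, the others equal $\gamma m/4$, and the order is uniformly random.
\end{example}

At price $\bm{0}$ any column is accepted, and the price moves to $\frac\gamma2\bm{1}$. At that price any column is rejected, and the price returns to $\bm{0}$. The algorithm therefore accepts exactly the columns in odd positions, so $\E[R_n]=3\gamma mn/16$, while $R_n^*=\gamma mn/4$. The regret is $\gamma mn/16=\gamma nG^2/36$. For $\gamma=1/\sqrt n$ this is $m\sqrt n/16$, and the rewards lie in $[0,1]$ whenever $m\le2\sqrt n$.

\subsection{Step Size}

\citet{gao} observed that a step size of order $1/\sqrt{mn}$ balances regret against violation. For $\gamma=1/\sqrt{mn}$, Theorem~\ref{thm:perm} gives regret at most $9(\bar a+\bar d)^2\sqrt{mn}$ and Lemma~\ref{lem:bound} gives violation $O(m+\sqrt{mn})$. This removes the terms $m\log n+\sqrt n\log n$ from their regret bound for the subgradient update.

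\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:bound}}\label{pf:bound}

\begin{proof}
Let $P=(2\bar r+\gamma G^2)/\dl$. Since $G\ge\dl$, we have $P\ge\gamma\dl$. Suppose that $\rho=\|\p_t\|_2\le P$, as is true for $t=1$. Taking $z=0$ in \eqref{greedy} gives $\p_t^\top\Aa_tx_t\le\bar r$, and $\p_t\ge\bm{0}$ gives $\Dd^\top\p_t\ge\dl\rho$. By \eqref{step} at $\q=\bm{0}$,
\[
\|\p_{t+1}\|_2^2\le\rho^2+\gamma\dl(P-2\rho)\le\rho^2+\gamma\dl(P-\rho)\le\rho^2+(P+\rho)(P-\rho)=P^2 .
\]
The first claim follows by induction. Summing $\gamma(\Aa_tx_t-\Dd)\le\p_{t+1}-\p_t$ over $t$ gives $\bm{A}\bm{x}-\bm{b}\le\p_{n+1}/\gamma$, so $v(\bm{x})\le P/\gamma$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:cov} and Theorem \ref{thm:iid}}\label{pf:cov}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
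Take expectations in \eqref{weak} at the non-random vector $\q_t\ge\bm{0}$. All $n$ summands have the same expectation, so
\begin{align*}
\tfrac1n\E[R_n^*]
&\le\Dd^\top\q_t+\E\big[(r_t-\Aa_t^\top\q_t)z_t\big]\\
&=\E\big[\Dd^\top\p_t+(r_t-\Aa_t^\top\p_t)z_t\big]+c_t\\
&\le\E\big[r_tx_t+\p_t^\top(\Dd-\Aa_tx_t)\big]+c_t\\
&\le\E[r_tx_t]+\frac{\E\|\p_t\|_2^2-\E\|\p_{t+1}\|_2^2}{2\gamma}+\frac{\gamma G^2}{2}+c_t .
\end{align*}
The second line uses the definitions of $\q_t$ and $c_t$, the third is \eqref{greedy}, and the fourth is \eqref{step} at $\q=\bm{0}$. Now sum over $t$ and use $\p_1=\bm{0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
The vector $\p_t-\q_t$ has mean zero and depends only on the first $t-1$ columns, whereas $\Aa_tz_t$ depends only on column $t$. By independence, $c_t=0$. Apply Proposition~\ref{prop:cov} and Lemma~\ref{lem:bound}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:var}}\label{pf:var}

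\begin{proof}
\textbf{Part (i).} Fix $t$, let $h=n-t+1$, and put
\[
\Uu_j=\Aa_jx_j(\q_t)-\bm{\mu},\qquad\text{where}\quad
\bm{\mu}=\frac1n\sum_{j=1}^n\Aa_jx_j(\q_t).
\]
The average $\bm{\mu}$ does not depend on the order, so it is non-random and equals $\E[\Aa_jx_j(\q_t)]$ for each $j$. Hence $\E\|\Uu_j\|_2^2\le\E\|\Aa_j\|_2^2\le G^2$. Since $\sum_j\Uu_j=\bm{0}$, symmetry gives $(n-1)\,\E[\Uu_i^\top\Uu_j]=-\E\|\Uu_i\|_2^2\le0$ for $i\ne j$. Therefore
\[
\E\|\Uu_t+\dots+\Uu_n\|_2^2\le hG^2 .
\]
As $\p_t-\q_t$ has mean zero, $c_t=\E[(\p_t-\q_t)^\top\Uu_t]$. Exchanging column $t$ with a later column changes neither $\p_t$ nor the distribution of the order. By this symmetry and Cauchy--Schwarz,
\[
h\,|c_t|=\big|\E\big[(\p_t-\q_t)^\top(\Uu_t+\dots+\Uu_n)\big]\big|\le s_t\,G\sqrt h .
\]

\textbf{Part (ii).} By \eqref{greedy} we have $(r_t-\Aa_t^\top\p_t)(x_t-z_t)\ge0$, and by the definition of $z_t$ we have $(r_t-\Aa_t^\top\q_t)(x_t-z_t)\le0$. Subtracting gives $(\p_t-\q_t)^\top\Aa_tx_t\le(\p_t-\q_t)^\top\Aa_tz_t$. The mean of a random vector minimizes its expected squared distance to a point, so \eqref{step} at $\q=\q_t$ yields
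\[
s_{t+1}^2\le\E\|\p_{t+1}-\q_t\|_2^2
\le s_t^2+2\gamma\,\E\big[(\p_t-\q_t)^\top(\Aa_tz_t-\Dd)\big]+\gamma^2G^2
=s_t^2+2\gamma c_t+\gamma^2G^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:perm}}\label{pf:perm}

\begin{proof}
Let $B=\gamma nG^2$ and $C=\sum_{t=1}^n|c_t|$. Since $s_1=0$, Lemma~\ref{lem:var}(ii) gives $s_t^2\le\gamma(2C+B)$ for every $t$. Lemma~\ref{lem:var}(i) and $\sum_{h=1}^nh^{-1/2}\le2\sqrt n$ then give
\[
C^2\le4nG^2\cdot\gamma(2C+B)=8BC+4B^2 .
\]
Hence $C\le(4+\sqrt{20})B<8.5B$. By Proposition~\ref{prop:cov}, the regret is at most $B/2+C\le9B$. The bound on $v(\bm{x})$ is Lemma~\ref{lem:bound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

\begin{proof}
Let $\bm{x}_j(\q)$ be the first maximizer of $(\bm{r}_j-\bm{A}_j^\top\q)^\top\bm{z}$ in a fixed ordering of $X$. Throughout, read $\bm{r}_j^\top\bm{z}$ for $r_jz$ and $\bm{A}_j\bm{z}$ for $\Aa_jz$. For $\bm{z}\in X$ we have $\bm{r}_j^\top\bm{z}\le\bar r$, $\|\bm{A}_j\bm{z}\|_2\le G$ and $\|\bm{A}_j\bm{z}-\Dd\|_2\le G$. A linear function has the same maximum over $X$ as over its convex hull, so \eqref{weak} holds. Inequalities \eqref{greedy} and \eqref{step} follow from \eqref{multi}, the former for every $\bm{z}\in X$, including $\bm{z}=\bm{0}$.

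Draw the random numbers used for breaking ties in advance, independently of the input. Then $\p_t$ is a function of these numbers and the first $t-1$ blocks. It is therefore independent of block $t$ for i.i.d.\ input, and it is unchanged when block $t$ is exchanged with a later one. These facts and the maximizing property of $\bm{x}_j(\q)$ are all that Sections~\ref{pf:bound}--\ref{pf:perm} use, so those proofs apply line by line.
\end{proof}

\end{document}
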